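\documentclass{elsarticle}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A pointwise second-order maximum principle for weakly singular Volterra--Hammerstein equations, and its completeness for scalar controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
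We study optimal control, with running and instant costs, of Volterra--Hammerstein equations with kernel $(t-s)^{\alpha-1}\kappa(t,s)$, where $0<\alpha<1$ and $\kappa$ is a smooth matrix function. The optimal control is only bounded and measurable. The nonlinearity and the running cost are $C^2$ in the state and control and only measurable in time. We prove that three conditions, of Legendre, Goh and Kelley type, hold at almost every time at which the control is interior. The Kelley condition contains no time derivative. For scalar controls we prove a converse: any values of the linearized dynamics and of the Hessian of the Hamiltonian that satisfy the three conditions are taken, on a set of positive measure, along some optimal pair. Hence there is no fourth condition on these values. The converse extends to vector controls under two nondegeneracy assumptions. It rests on an inequality that bounds a function by its values, and those of its fractional integral, in the gaps of a Cantor set of positive measure.
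\end{abstract}

\begin{keyword}
Second-order maximum principle, weakly singular Volterra equation, singular control, Kelley condition, measurable control, unique continuation.
\end{keyword}

\end{frontmatter}

\section{Introduction.}
Let $0<\alpha<1$ and consider the controlled equation
\begin{align}\label{state}
y(t)=\eta(t)+\frac1{\Gamma(\alpha)}\int_0^t\frac{\kappa(t,s)f(s,y(s),u(s))}{(t-s)^{1-\alpha}}\,ds,\quad t\in[0,T].
\end{align}
The state $y(t)$ lies in $\R^n$, the control $u(t)$ lies in a set $U\subset\R^d$, the map $f$ has values in $\R^N$, and $\kappa$ is an $n\times N$ matrix. The functional to be minimized is
\begin{align}\label{cost}
J(u)=\int_0^Tg(t,y(t),u(t))\,dt+\sum_{i=1}^mh^i(y(t_i)),\qquad 0\le t_1<\dots<t_m\le T.
\end{align}
Equation \eqref{state} covers Caputo systems ($\kappa=\mathrm{Id}$, $\eta$ constant), tempered kernels, and all generators $f(t,s,y,u)$ that are polynomial in $t$.

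The first-order maximum principle for weakly singular Volterra equations is due to Lin and Yong \cite{ly}, and state constraints were treated by Moon \cite{moon}. Gasimov and Mahmudov \cite{gm} took up singular controls for the cost \eqref{cost} and gave a second-order condition in integral form. That condition involves the resolvent of the linearized equation and has to be checked on all variations. One would like to have conditions that can be checked at a single time. For ordinary differential equations these form the unending sequence of conditions of Legendre, Goh and Kelley--Kopp--Moyer \cite{goh,kkm,krener}; see \cite{ft} for pointwise conditions with measurable controls. For Caputo systems, Yusubov and Mahmudov \cite{ym1,ym2,ym3} obtained conditions for singular and quasi-singular controls, among them a Legendre--Clebsch condition and a further condition for the case in which it degenerates.

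Our aim is to determine the pointwise second-order conditions for \eqref{state}--\eqref{cost}. Let $H$ be the Hamiltonian and put $A=\kappa(t,t)f_y$ and $B=\kappa(t,t)f_u$ along an optimal pair. For a scalar, bounded measurable control, Theorem \ref{T1} states that at almost every time at which the control is interior to $U$,
\begin{align}
&H_{uu}\le0,\label{s1}\\
&H_{uu}=0\ \Longrightarrow\ H_{uy}B\le0,\label{s2}\\
&H_{uu}=H_{uy}B=0\ \Longrightarrow\ B^{\top}H_{yy}B+2\cos(\pi\alpha)\,H_{uy}AB\le0.\label{s3}
\end{align}
Theorem \ref{T2} states that, for scalar controls, this list is complete: optimality imposes no other almost-everywhere restriction on the values of $A$, $B$, $H_{uu}$, $H_{uy}$ and $H_{yy}$ at a single time. The three expressions are, up to positive factors, the first three coefficients of an infinite expansion of the frequency function (in the sense of \cite{willems}) of the problem with frozen coefficients. The sign of the later coefficients is therefore not restricted, even when the first three vanish.

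Conditions \eqref{s1} and \eqref{s2} follow from a standard localization and belong to the circle of results just quoted. To our knowledge, \eqref{s3} for measurable controls and the completeness theorem are new. Localization alone cannot give \eqref{s3}. On an interval of length $r$, the term of the second variation that yields \eqref{s3} has size $r^{1+2\alpha}$, whereas freezing measurable coefficients in the preceding term causes an error that is only $o(r^{1+\alpha})$. We use optimality itself to replace the rough direction of variation by a H\"older continuous one, and then to control that error. The completeness theorem comes from the memory of the equation, which lets a penalty placed in the gaps of a Cantor set act on controls supported in the set.

The proofs borrow defect measures and decay by compactness from the theory of partial differential equations \cite{evans}. They also use ideas from unique continuation and Runge approximation for fractional operators \cite{hj,bucur,rs}, and the combination of harmonic measure with iteration over scales, as in \cite{bd}.

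We note two limits. First, the papers \cite{ly,gm} allow a general generator $f(t,s,y,u)$, while our proof of the Kelley condition uses the product form in \eqref{state}. Second, for vector controls the necessary conditions hold without further hypotheses, but the converse is proved only under the two assumptions stated in Theorem \ref{T2}.

\section{Main Result.}
$\bullet$ (A1): The function $\eta$ is continuous and $\kappa\in C^\infty([0,T]^2;\R^{n\times N})$.

$\bullet$ (A2): The maps $f$ and $g$ are measurable in $t$ and of class $C^2$ in $(y,u)\in\R^n\times\R^d$. They and their derivatives in $(y,u)$ up to order two are bounded on bounded sets. Each $h^i$ is of class $C^2$.

\begin{definition}
A control $u\in L^\infty(0,T;\R^d)$ is \emph{admissible} if $u(t)\in U$ a.e.\ and \eqref{state} has a continuous solution on $[0,T]$. An admissible pair $(y^*,u^*)$ is \emph{optimal} if $J(u^*)\le J(u)$ for all admissible $u$ in some $L^\infty$ neighborhood of $u^*$. We put $D=\{t:u^*(t)\in\operatorname{int}U\}$.
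\end{definition}

For $\beta>0$ let $k_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ if $t>0$, and $k_\beta(t)=0$ otherwise. Functions are extended by zero outside their domains. We write
\[
I^\beta\phi=k_\beta*\phi,\qquad I^0\phi=\phi,\qquad I_-^\alpha\phi(s)=\int k_\alpha(t-s)\phi(t)\,dt,\qquad\langle\phi_1,\phi_2\rangle=\int\bar\phi_1\phi_2 .
\]
The conjugate transpose is denoted by $\dagger$. The Hamiltonian and the adjoint equation are
\begin{align}
H(t,y,u)&=\psi(t)^\top f(t,y,u)-g(t,y,u),\nonumber\\
\psi(s)&=\int_s^Tk_\alpha(t-s)\kappa(t,s)^\top H_y(t)\,dt-\sum_{i=1}^mk_\alpha(t_i-s)\kappa(t_i,s)^\top h^i_y(y^*(t_i)),\label{adj}
\end{align}
where derivatives are evaluated along $(y^*,u^*)$. Put $\kappa_0(t)=\kappa(t,t)$. We call
\[
A=\kappa_0f_y,\qquad B=\kappa_0f_u,\qquad R=-H_{uu},\qquad S=-H_{yu}\in\R^{n\times d},\qquad W=-H_{yy}
\]
the \emph{second-order data} at time $t$. With $\zeta=e^{-i\pi\alpha/2}$, define the Hermitian matrices
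\[
\Pi_1=\zeta S^\top B+\bar\zeta B^\top S,\qquad \Pi_2=B^\top WB+\zeta^2S^\top AB+\bar\zeta^2B^\top A^\top S,
\]
and the closed sector $\Sigma=\{re^{i\theta}:r\ge0,\ |\theta|\le(1-\alpha)\pi/2\}$.

\begin{theorem}\label{T1}
Assume (A1) and (A2), and let $(y^*,u^*)$ be optimal. Then \eqref{adj} has a unique integrable solution, and for almost every $t\in D$ we have $H_u(t)=0$ and the following.
\begin{enumerate}
\item[(i)] $R\ge0$.
\item[(ii)] If $\xi\in\CC^d$ and $R\xi=0$, then $\xi^\dagger S^\top B\xi\in\Sigma$.
\item[(iii)] If $\xi\in\CC^d$, $R\xi=0$ and $\xi^\dagger S^\top B\xi=0$, then
\begin{align}\label{kelley}
\xi^\dagger\Pi_2\xi+2\re(\xi_1^\dagger\Pi_1\xi)+\xi_1^\dagger R\xi_1\ge0\quad\text{for all }\xi_1\in\CC^d.
\end{align}
\end{enumerate}
For $d=1$ these conditions are \eqref{s1}--\eqref{s3}.
\end{theorem}

\begin{theorem}\label{T2}
Let $A,B,R,S,W$ be constant real matrices, with $R$ and $W$ symmetric, that satisfy (i)--(iii). If $d>1$, assume also that $B$ is injective and that $\xi^\dagger S^\top B\xi\notin\partial\Sigma\setminus\{0\}$ whenever $\xi\in\CC^d$ and $R\xi=0$. Let $0<\beta<\alpha$. Then there are $T,\Lambda>0$ and a compact set $E\subset[0,T]$ of positive measure with the following properties.
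\begin{enumerate}
\item[(a)] For the equation $y=I^\alpha(Ay+Bu)$ with $U=\R^d$, the control $u^*=0$ is a global minimizer of
\begin{align}\label{LQ}
J(u)=\frac12\int_0^T\Big[u^\top Ru+2y^\top Su+y^\top Wy+\Lambda\dist(t,E)^\beta\big(|u|^2+|y|^2\big)\Big]dt.
\end{align}
\item[(b)] There is a problem \eqref{state}--\eqref{cost} with $\kappa=\mathrm{Id}$, $U=\R^d$ and time-independent $f,g\in C^\infty$ that has an optimal control taking two values.
\end{enumerate}
In both cases the second-order data of the optimal pair equal $(A,B,R,S,W)$ at every $t\in E$.
\end{theorem}

We prepare the proof of Theorem \ref{T1} with four lemmas. Put $\cK w(t)=\int_0^tk_\alpha(t-s)\kappa(t,s)w(s)\,ds$. Since $k_\alpha*k_\beta=k_{\alpha+\beta}$, the Neumann series shows that $Y=\cK(f_yY+w)$ has a unique solution $Y^w$, and that
\begin{align}\label{res}
|Y^w-\cK w|\le C\,I^\alpha|\cK w|.
\end{align}
In the same way \eqref{adj} is uniquely solvable, with $|\psi(s)|\le C(1+\sum_ik_\alpha(t_i-s))$. Thus $W$ is integrable, and the second-order data are bounded away from the instants $t_i$.

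It suffices to prove Theorem \ref{T1} on a fixed compact interval $K\subset(0,T)\setminus\{t_1,\dots,t_m\}$. Fix $q\in(1/\alpha,\infty)$ and let $q'$ be its conjugate exponent. On a bounded interval, $\cK$, $I^\alpha$ and $I^\alpha_-$ are compact from $L^q$ to the continuous functions. For $z=(p,w)\in L^q(K;\CC^n\times\CC^N)$ define the continuous Hermitian forms
\begin{align*}
\cG(z)&=2\re\int p^\dagger Y^wdt+\int_0^T(Y^w)^\dagger WY^wdt+\sum_{i=1}^mY^w(t_i)^\dagger h^i_{yy}Y^w(t_i),\\
\cP(z)&=2\re\int p^\dagger I^\alpha(\kappa_0w)\,dt,\qquad \cG_2=\cG-\cP.
\end{align*}
Let $Z(t)\xi=(S\xi,f_u\xi)$. The first lemma is the integral condition of \cite{gm} in this notation.

\begin{lemma}\label{L1}
We have $H_u=0$ a.e.\ on $D$. For every $v\in L^\infty(D\cap K;\CC^d)$,
\begin{align}\label{second}
\int v^\dagger Rv\,dt+\cG(Zv)\ge0.
\end{align}
\end{lemma}

\begin{proof}
Let $v$ be real and bounded. By dominated convergence, $(\delta,y)\mapsto f(\cdot,y,u^*+\delta v)$ is $C^2$ from $\R\times C([0,T];\R^n)$ to $L^q$, and likewise for $g$. By the implicit function theorem the state is a $C^2$ function of $\delta$ near $0$. Its first derivative at $0$ is $Y=Y^{f_uv}$. Its second derivative is $Y^w$ with $w=f''[(Y,v),(Y,v)]$, where primes denote derivatives in $(y,u)$. Equation \eqref{adj} and Fubini's theorem give, for every bounded $w$,
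\[
\int_0^Tg_y^\top Y^wdt+\sum_i(h^i_y)^\top Y^w(t_i)=-\int_0^T\psi^\top w\,dt.
\]
Hence the first derivative of $J(u^*+\delta v)$ at $0$ is $-\int H_u^\top v\,dt$, and for $v$ supported in $K$ the second is the left side of \eqref{second}. If $v$ is supported where $\dist(u^*(t),\R^d\setminus U)>1/j$, then small $\delta$ of both signs are admissible. Letting $j\to\infty$ proves both assertions for real $v$. For complex $v$, add the inequalities for the real and imaginary parts.
\end{proof}

For an interval $\Delta=[s_0,s_0+r]$, the \emph{profile} of a function $\phi$ on $\Delta$ is $\tau\mapsto\phi(s_0+r\tau)$. Let $\cD$ be the space of $\phi\in C_c^\infty((0,1);\CC)$ with $\int\phi=0$.

\begin{lemma}\label{L2}
Let $\Delta_j\subset K$ be intervals of lengths $r_j\to0$. Let $z_j=(p_j,w_j)$ be supported in $\Delta_j$, with profiles bounded in $L^q(0,1)$.
\begin{enumerate}
\item[(a)] $\cP(z_j)=O(r_j^{1+\alpha})$ and $\cG_2(z_j)=o(r_j^{1+\alpha})$.
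\item[(b)] If $\int w_j\,dt=O(r_j^{1+\alpha/2})$, then $\cG_2(z_j)=O(r_j^{1+2\alpha})$.
\item[(c)] In the situation of (b), suppose that all $\Delta_j$ contain a Lebesgue point $t_0$ of $A$ and $W$, and that the profiles converge in $L^q$ to $(p,w)\phi$, with constant $(p,w)$ and $\phi\in\cD$. Then, with $b=\kappa_0(t_0)w$,
\[
r_j^{-1-2\alpha}\cG_2(z_j)\to2\re\big(p^\dagger A(t_0)b\,\langle\phi,I^{2\alpha}\phi\rangle\big)+b^\dagger W(t_0)b\,\|I^\alpha\phi\|^2_{L^2(\R)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta_j=[s_0,s_0+r]$, $Y=Y^{w_j}$ and $\mu=|\int w_j|+r^{1+\alpha}$. For $t\le s_0+2r$, H\"older's inequality gives $|\cK w_j(t)|\le Cr^\alpha$. For larger $t$, subtract from the kernel of $\cK$ its value at $s=s_0$; the difference is $O(r(t-s_0)^{\alpha-2})$. Together with \eqref{res}, these bounds give
\begin{align}\label{tail}
|Y(s_0+x)|\le Cr^2(r+x)^{\alpha-2}+C\mu(r+x)^{\alpha-1},\qquad x\ge0,
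\end{align}
and $Y=0$ before $s_0$. On $\Delta_j$ we also have
\begin{align}\label{near}
Y-I^\alpha(\kappa_0w_j)=I^\alpha(AY)+O(r^{1+\alpha})=O(r^{2\alpha}).
\end{align}
So the term of $\cG_2$ containing $p_j$ is $O(r^{1+2\alpha})$.

Recall that $W$ is integrable and bounded near $K$, and that $t_i\notin K$. The square of the first term of \eqref{tail} therefore contributes $O(r^{1+2\alpha})$ to the rest of $\cG_2$. The square of the second contributes at most
\[
C\mu^2(r^{2\alpha-1}+|\log r|)=\mu^2\,o(r^{\alpha-1}).
\]
Since $\mu=O(r)$ in (a) and $\mu=O(r^{1+\alpha/2})$ in (b), both assertions on $\cG_2$ follow. The bound for $\cP$ follows by scaling.

In (c), the profile of $r^{-\alpha}Y$ converges to $bI^\alpha\phi$ uniformly on each interval $[0,l]$. The profiles of $A$ and $W$ converge in $L^q(0,l)$ to $A(t_0)$ and $W(t_0)$. By \eqref{tail}, the times $t>s_0+lr$ contribute at most $(Cl^{2\alpha-3}+o(1))r^{1+2\alpha}$. Use \eqref{near}, and let first $j$ and then $l$ tend to infinity.
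\end{proof}

Fix a real $\chi_0\in C_c^\infty(0,1)$ with $\|\chi_0\|_{L^2}=1$, and put $\phi_\omega=-\omega^{-2}(\chi_0e^{i\omega\tau})''\in\cD$. Plancherel's theorem and dominated convergence give
\begin{align}\label{wave}
\big\|\omega^\beta I^\beta\phi_\omega-e^{-i\pi\beta/2}\chi_0e^{i\omega\tau}\big\|_{L^2(\R)}\to0\quad\text{as }\omega\to+\infty,\qquad0\le\beta\le2.
\end{align}

\begin{lemma}\label{L3}
Let $z=(p,w)\in L^\infty(K;\CC^{n+N})$. If $\cG(z\phi)\ge0$ for all $\phi\in L^\infty(K;\CC)$, then $p^\dagger\kappa_0w\in\Sigma$ a.e.
\end{lemma}

\begin{proof}
Concentrate a fixed profile $\phi\in\cD$ at a Lebesgue point of $z$. Lemma \ref{L2}(a) gives $\re(p^\dagger\kappa_0w\,\langle\phi,I^\alpha\phi\rangle)\ge0$ there. Taking $\phi=\phi_\omega$ and $\phi=\bar\phi_\omega$, we obtain from \eqref{wave} that $\re(\zeta p^\dagger\kappa_0w)\ge0$ and $\re(\bar\zeta p^\dagger\kappa_0w)\ge0$. These two inequalities define $\Sigma$.
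\end{proof}

Let $\|\cdot\|_{H^s}$ denote the Sobolev norm on $\R$. We use the standard fact that, for $\vartheta\in C_c^\infty(\R)$ equal to $1$ near $0$ and for $\beta>0$,
\begin{align}\label{FT}
\widehat{\vartheta k_\beta}(\omega)=(i\omega)^{-\beta}+O(|\omega|^{-3})\quad\text{as }|\omega|\to\infty.
\end{align}

\begin{lemma}\label{L4}
The form $\cG$ is continuous on $L^q(K;\CC^{n+N})$ with respect to the norm of $H^{-\alpha/2}$.
\end{lemma}

\begin{proof}
Extend $\kappa$ to a smooth periodic function and expand it in a double Fourier series. The coefficients decay rapidly, and the exponentials are multipliers of $H^{\pm\alpha/2}$ with polynomially growing norms. By \eqref{FT}, for $w\in L^2(0,T)$ the function $\cK w$ has an extension to $\R$ with $H^{\alpha/2}$ norm at most $C\|w\|_{H^{-\alpha/2}}$. By \eqref{res}, $\|Y^w\|_{L^2(0,T)}\le C\|w\|_{H^{-\alpha/2}}$. Hence $Y^w=\cK(f_yY^w+w)$ has an extension with the same bound in $H^{\alpha/2}$.

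Now let $w$ be supported in $K$. At times outside a fixed neighborhood of $K$, the kernel is smooth in $s$ near $K$, so $|\cK w|\le C\|w\|_{H^{-\alpha/2}}$ there. By \eqref{res} and the $L^2$ bound near $K$, the same pointwise estimate holds for $Y^w$ outside any fixed neighborhood of $K$. These estimates bound each term of $\cG$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}.}
In \eqref{second} take $v=1_{D\cap\Delta}\,\xi$, and shrink $\Delta$ to a density point of $D$ that is a Lebesgue point of $R$. Lemma \ref{L2}(a) gives (i).

Next let $\xi(t)$ be the orthogonal projection of a fixed vector onto $\ker R(t)\subset\CC^d$. Lemma \ref{L3} applies to $z=1_{D\cap K}Z\xi$. Letting the fixed vector run through a countable dense set gives (ii).

The rest of the proof concerns (iii).

\medskip\noindent\emph{Step 1. A violating direction.}
By (ii), the Hermitian form $\re(\xi^\dagger S^\top B\xi)$ is nonnegative on $\ker R(t)$, and it vanishes exactly when $\xi^\dagger S^\top B\xi=0$. So the vectors $\xi$ in (iii) form a subspace, which depends measurably on $t$.

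Suppose that (iii) fails on a set of positive measure. Projecting a countable dense set onto this subspace, we find a set $E_0\subset D\cap K$ of positive measure, a bounded measurable $\xi(t)$ in the subspace, and a constant $\xi_1$ for which \eqref{kelley} fails throughout $E_0$. For $z=(p,w)$ and $b=\kappa_0(t)w$, put
\[
\mathcal E(t,z)=b^\dagger Wb+2\re(\zeta^2p^\dagger Ab)+2\re\big[\zeta\big((S\xi_1)^\dagger b+p^\dagger B\xi_1\big)\big]+\xi_1^\dagger R\xi_1 .
\]
With $c=1_{E_0}Z\xi$, the failure of \eqref{kelley} reads $\mathcal E(t,c(t))<0$ on $E_0$. Since $R\xi=0$, inequality \eqref{second} applied to $\xi\phi+v$ gives
\begin{align}\label{pos}
\int v^\dagger Rv\,dt+\cG(z+Zv)\ge0\quad\text{for all }v\in L^\infty(E_0;\CC^d),
\end{align}
whenever $z=c\phi$ with $\phi\in L^\infty(E_0;\CC)$.

\medskip\noindent\emph{Step 2. Replacing it by a H\"older continuous direction.}
The annihilator of the functions $c\phi$ in $H^{\alpha/2}(\R;\CC^{n+N})$ is
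\[
\mathcal M=\{\ell\in H^{\alpha/2}:\ \ell^\dagger c=0\text{ a.e.\ on }E_0\}.
\]
Choose a longest list $\ell_1,\dots,\ell_k\in\mathcal M$, possibly empty, whose values are linearly independent on a set $E_1\subset E_0$ of positive measure. For $t\in E_1$ let $L(t)$ be the orthogonal complement of $\ell_1(t),\dots,\ell_k(t)$. Then $c(t)\in L(t)$ a.e.\ on $E_1$. By maximality, every $\ell\in\mathcal M$ lies in the span of the $\ell_i(t)$ a.e.\ on $E_1$.

Hence every bounded $z$ supported in $E_1$ with $z(t)\in L(t)$ is annihilated by $\mathcal M$. By the Hahn--Banach theorem it is an $H^{-\alpha/2}$ limit of functions $c\phi$, and by Lemma \ref{L4} it satisfies \eqref{pos}. Lemma \ref{L3}, applied to countably many such $z$, shows that for a.e.\ $t\in E_1$ we have $p^\dagger\kappa_0w\in\Sigma$ for all $(p,w)\in L(t)$. Consequently
\[
L_0(t)=\{(p,w)\in L(t):p^\dagger\kappa_0(t)w=0\}
\]
is the kernel of the nonnegative form $\re(p^\dagger\kappa_0w)$ on $L(t)$. It contains $c(t)$.

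Each $\ell\in H^{\alpha/2}$ satisfies
\begin{align}\label{hol}
|\ell(t)-\ell(s)|=o(|t-s|^{\alpha/2})\quad\text{uniformly as }t-s\to0
\end{align}
on compact subsets of $E_1$ of nearly full measure. Indeed, the functions
\[
e_r(t)=\Big(\int_{|\tau-t|\le r}\frac{|\ell(t)-\ell(\tau)|^2}{|t-\tau|^{1+\alpha}}\,d\tau\Big)^{1/2}
\]
tend to $0$ a.e.\ as $r\to0$, hence uniformly on such subsets by Egorov's theorem. Averaging over $\tau$ between $s$ and $t$ gives $|\ell(t)-\ell(s)|\le r^{\alpha/2}(e_r(t)+e_r(s))$ for $r=|t-s|$.

Choose a compact set $E\subset E_1$ of positive measure on which the a.e.\ statements about $L(t)$ and $c(t)$ hold, all $\ell_i$ satisfy \eqref{hol}, $\dim L_0(t)$ is constant, and the second-order data are continuous (Lusin's theorem). The orthogonal projection onto $L(t)$ satisfies \eqref{hol} on $E$. So does the orthogonal projection $\pi(t)$ onto $L_0(t)$, because the projection onto the kernel is a locally Lipschitz function on Hermitian matrices of fixed rank.

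Take a density point $t_*\in E$ and put $z(t)=\pi(t)c(t_*)$. Then $z(t_*)=c(t_*)$. Intersect $E$ with a small closed interval around $t_*$, and write $z=(p,w)$ and $b=\kappa_0w$. We have obtained the following.
\begin{itemize}
\item On $E$, the functions $p,w,b$ satisfy \eqref{hol}, and $p^\dagger b=0$ and $\mathcal E(t,z(t))<0$.
\item Inequality \eqref{pos} holds with $z\phi$ in place of $z$, for every $\phi\in L^q(E;\CC)$.
\end{itemize}

\medskip\noindent\emph{Step 3. The leading term is almost a commutator.}
For $t,s\in E$ put $M(t,s)=p(t)^\dagger b(s)$. Since $M(s,s)=0$, for all $t,s,s_*\in E$ we have
\[
M(t,s)=M(t,s_*)-M(s,s_*)+(p(t)-p(s))^\dagger(b(s)-b(s_*)).
\]
Let $\Delta=[s_0,s_0+r]$ meet $E$ in positive measure, and let $E^\Delta=\{\tau\in[0,1]:s_0+r\tau\in E\}$. Fix $s_*\in E\cap\Delta$. On $E^\Delta$, let $G_\Delta$ be the profile of $r^{-\alpha}M(\cdot,s_*)$ minus its mean; elsewhere let $G_\Delta=0$. By \eqref{hol},
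\begin{align}\label{comm}
r^{-\alpha}M(s_0+r\tau,s_0+r\sigma)=G_\Delta(\tau)-G_\Delta(\sigma)+o(1),\qquad\tau,\sigma\in E^\Delta,
\end{align}
uniformly as $r\to0$. Let $X(\Delta)$ be the $L^{q'}(E^\Delta\times E^\Delta)$ norm of the left side, and put $X(\Delta)=0$ if $|E\cap\Delta|=0$. Averaging \eqref{comm} in $\sigma$ gives
\begin{align}\label{GX}
\|G_\Delta\|_{L^{q'}}\le|E^\Delta|^{-1}X(\Delta)+o(1).
\end{align}
If $\varphi$ is supported in $E\cap\Delta$ and has profile $\phi$, then \eqref{comm} also gives
\begin{align}\label{Pform}
r^{-1-2\alpha}\cP(z\varphi)=2\re\int G_\Delta\Theta[\phi]\,d\tau+o(1)\|\phi\|_{L^q}^2,\qquad\Theta[\phi]=\bar\phi\,I^\alpha\phi-\phi\,I_-^\alpha\bar\phi .
\end{align}

For $\phi\in\cD$, the function $\Theta[\phi]$ is smooth and compactly supported, with
\[
\int\Theta[\phi]\,d\tau=0,\qquad\nu(\phi):=\int\tau\,\Theta[\phi]\,d\tau=\alpha\langle\phi,I^{1+\alpha}\phi\rangle .
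\]
Put $\phi^{x,\theta}(\tau)=\phi((\tau-x)/\theta)$, so that $\Theta[\phi^{x,\theta}](\tau)=\theta^\alpha\Theta[\phi]((\tau-x)/\theta)$. For $G\in L^1(0,1)$ and $\chi\in C_c^\infty(0,1)$, Taylor's formula for $\chi$ yields
\begin{align}\label{taylor}
\int\chi(x)\int G\,\Theta[\phi^{x,\theta}]\,d\tau\,dx=-\theta^{2+\alpha}\Big(\nu(\phi)\int G\chi'\,d\tau+O(\theta)\Big)\quad\text{as }\theta\to0^+.
\end{align}

\medskip\noindent\emph{Step 4. For a.e.\ $t_0\in E$, $X(\Delta)\to\infty$ as $\Delta\ni t_0$ shrinks.}
Let $t_0$ be a density point of $E$ and a Lebesgue point of the data. Suppose that $X(\Delta_j)$ is bounded for some $\Delta_j\ni t_0$ of lengths $r_j\to0$. Write $E_j=E^{\Delta_j}$. By \eqref{GX} we may assume that $G_{\Delta_j}\rightharpoonup G$ in $L^{q'}$.

For $\phi\in\cD$, let $\varphi_j$ have profile $1_{E_j}(\phi-c_j)$, where the constants $c_j\to0$ make the integral zero. By \eqref{hol}, $\int w\varphi_j\,dt=O(r_j^{1+\alpha/2})$. Apply \eqref{pos} to $z\varphi_j$ and $v_j=\lambda r_j^\alpha\xi_1\varphi_j$, where $\lambda>0$, and divide by $r_j^{1+2\alpha}$. Use Lemma \ref{L2}(c) for $\cG_2(z\varphi_j+Zv_j)$ and \eqref{Pform} for $\cP(z\varphi_j)$. The other terms converge by continuity of the coefficients on $E$. The result is
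\begin{align}\label{limit}
2\re\int G\,\Theta[\phi]\,d\tau+\mathcal F(\phi,\lambda)\ge0\qquad(\phi\in\cD,\ \lambda>0),
\end{align}
where, with all coefficients evaluated at $t_0$,
\begin{align*}
\mathcal F(\phi,\lambda)={}&b^\dagger Wb\,\|I^\alpha\phi\|_{L^2(\R)}^2+2\re\big(p^\dagger Ab\,\langle\phi,I^{2\alpha}\phi\rangle\big)\\
&+2\lambda\re\big[\big((S\xi_1)^\dagger b+p^\dagger B\xi_1\big)\langle\phi,I^\alpha\phi\rangle\big]+\lambda^2\xi_1^\dagger R\xi_1\|\phi\|_{L^2}^2 .
\end{align*}
By \eqref{wave}, $\omega^{2\alpha}\mathcal F(\phi_\omega,\omega^{-\alpha})\to\mathcal E(t_0,z(t_0))<0$. So we can fix $\phi$ and $\lambda$ with $\mathcal F(\phi,\lambda)=-\delta<0$. By scaling, $\mathcal F(\phi^{x,\theta},\theta^\alpha\lambda)=-\delta\theta^{1+2\alpha}$. Insert these pairs into \eqref{limit} and integrate against some $\chi\ge0$ in $C_c^\infty(0,1)$ with $\int\chi=1$. Then \eqref{taylor} gives $\delta\theta^{1+2\alpha}\le C\theta^{2+\alpha}$. As $\alpha<1$, this is false for small $\theta$.

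\medskip\noindent\emph{Step 5. Compactness when $X$ is large.}
Let $\Delta_j\subset K$ be any intervals with $|\Delta_j|\to0$, $|E^{\Delta_j}|\to1$ and $X(\Delta_j)\to\infty$. We claim that a subsequence of $G_j=G_{\Delta_j}/X(\Delta_j)$ converges strongly in $L^{q'}(0,1)$, and that the limit $G$ has total variation at most $C_0$ on $[1/6,5/6]$, where $C_0$ depends only on $\alpha$.

By \eqref{GX} we may assume that $G_j\rightharpoonup G$ with $\|G\|_{L^{q'}}\le1$. Let $\phi_j$ be bounded in $L^q$, supported in $E_j=E^{\Delta_j}$, and of integral zero. Then \eqref{pos} with $v=0$, Lemma \ref{L2}(b) and \eqref{Pform} give
\begin{align}\label{liminf}
\liminf_j\ \re\int G_j\Theta[\phi_j]\,d\tau\ge0.
\end{align}
Let $e_j=\re(G_j-G)$ and $\sigma_j=|e_j|^{q'-1}\operatorname{sgn}e_j$. Along a subsequence, $\sigma_j\rightharpoonup\sigma$ in $L^q$, and $G_j(\sigma_j-\sigma)$ converges weakly$^*$ to a complex measure $\mu$ on $[0,1]$. Since $G(\sigma_j-\sigma)$ and $e_j\sigma$ tend weakly to zero, $\re\mu$ is the limit of $|e_j|^{q'}$.

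For $\phi\in\cD$ and $\chi\in C([0,1];\CC)$, use in \eqref{liminf}
\[
\phi_j=1_{E_j}\big(\phi+\chi(\sigma_j-\sigma)-c_j\big),
\]
where $c_j\to0$ makes the integral zero. Then $\phi_j\rightharpoonup\phi$ in $L^q$, so $I^\alpha\phi_j$ and $I_-^\alpha\phi_j$ converge uniformly on $[0,1]$. As $G_j$ vanishes off $E_j$, we obtain
\[
\re\int G\,\Theta[\phi]\,d\tau+\re\int\big(\bar\chi\,I^\alpha\phi-\chi\,I_-^\alpha\bar\phi\big)\,d\mu\ge0.
\]
The second term is real-linear in $\chi$, so it vanishes for all $\chi$. This means that $(I^\alpha\phi)\mu=(I_-^\alpha\phi)\bar\mu$. Hence $|I^\alpha\phi|=|I^\alpha_-\phi|$ on the support of $\mu$, for every $\phi\in\cD$. But for any $x\in[0,1]$, a suitable $\phi\in\cD$ supported on one side of $x$ makes exactly one of these functions vanish at $x$. Thus $\mu=0$ and $e_j\to0$ in $L^{q'}$. The same argument applies to the imaginary part of $G_j-G$, so $G_j\to G$ strongly.

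We are left with $\re\int G\,\Theta[\phi]\ge0$ for all $\phi\in\cD$. By \eqref{taylor}, $\re(\nu(\phi)G)$ is nondecreasing for every $\phi\in\cD$. By \eqref{wave}, for a fixed large $\omega$ the number $\nu(\phi_\omega)$ has argument close to $-(1+\alpha)\pi/2$. Hence $\nu(\phi_\omega)$ and $\nu(\bar\phi_\omega)=\overline{\nu(\phi_\omega)}$ are linearly independent over $\R$. So $G$ is a fixed linear combination of two monotone functions with bounded $L^1(0,1)$ norms. This proves the claim.

\medskip\noindent\emph{Step 6. Conclusion.}
Let $3\Delta$ be the interval concentric with $\Delta$ and three times as long. Fix an integer $l\ge2$ with $3C_0l^{\alpha-1}<1/2$. The $l$ equal subintervals of $\Delta$ are called its children. Given $\delta>0$, call $\Delta$ \emph{good} if
\[
3\Delta\subset K,\qquad|\Delta|<\delta,\qquad|E^{3\Delta}|>1-\delta,\qquad X(3\Delta)>1/\delta.
\]
If $\delta$ is small enough, every good interval satisfies
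\begin{align}\label{decay}
\sum_{\Delta'\text{ child of }\Delta}|\Delta'|\,X(3\Delta')\le\tfrac12|\Delta|\,X(3\Delta).
\end{align}
Otherwise take counterexamples $\Delta_j$ with $\delta=1/j$, and apply Step 5 to $3\Delta_j$. After rescaling $3\Delta_j$ to $[0,1]$, the tripled children become $l$ fixed subintervals of $[1/6,5/6]$, which overlap at most threefold. By \eqref{comm} and strong convergence, the limit of $X(3\Delta_j')/X(3\Delta_j)$ is at most $l^\alpha$ times the essential oscillation of $G$ on the corresponding subinterval. The average of these limits is at most $3C_0l^{\alpha-1}<1/2$, a contradiction.

By Step 4, for a.e.\ $t\in E$ all sufficiently short $l$-adic intervals containing $t$ are good. Hence there are an $l$-adic interval $\Delta_0$ and a set $F\subset\Delta_0$ of positive measure such that all $l$-adic subintervals of $\Delta_0$ that meet $F$ are good. Sum $|\Delta|X(3\Delta)$ over those of the $k$th generation. The sum is at least $|F|/\delta$. By \eqref{decay} it is at most $2^{-k}|\Delta_0|X(3\Delta_0)$. This is impossible for large $k$, and (iii) follows. \qed

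\subsection{Proof of Theorem \ref{T2}.}
We first prove a local estimate of unique continuation. For a function $x$ and an interval $\Delta$, put
\[
[x]_\Delta=|\Delta|^{-1}\sup\Big\{\Big|\int_{\Delta'}x\,dt\Big|:\ \Delta'\subset\Delta\text{ is an interval}\Big\}.
\]

\begin{lemma}\label{L5}
Let $\phi\in C_c^\infty(-\infty,0)$ and $\varepsilon>0$. There is a constant $C$ such that, whenever $0<\gamma\le1/2$, $v\in L^\infty(\R)$ has compact support and $x=I^\alpha v$,
\[
\Big|\int x\phi\,dt\Big|\le\varepsilon\cN+\exp(C\gamma^{-2/3})\,\delta,
\]
where $\cN=\sum_{i\ge1}i^{-1-\alpha}[x]_{[-i,1-i]}$ and $\delta=\int_0^\gamma(|x|+|v|)\,dt$.
\end{lemma}

What matters below is that the exponent $2/3$ is less than $1$. This is due to causality: the function $\Psi$ in the proof is holomorphic in a sector wider than a half-plane.

\begin{proof}
Put $\|\varphi\|_*=\sup_{s\le0}(1-s)^{1+\alpha}(|\varphi(s)|+|\varphi'(s)|)$. Integration by parts on each unit interval gives
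\begin{align}\label{dual}
\Big|\int_{-\infty}^0x\varphi\,ds\Big|\le2\cN\|\varphi\|_* .
\end{align}
The function $\Psi(z)=\int_{-\infty}^0x(s)(z-s)^{-1-\alpha}ds$ is holomorphic off $(-\infty,0]$. For $|\arg z|\le3\pi/4$ and $s\le0$ we have $|z-s|\ge c(|z|+|s|)$. So \eqref{dual} gives
\begin{align}\label{apriori}
|\Psi(z)|\le C\cN\max(1,|z|^{-3}),\qquad|\arg z|\le3\pi/4.
\end{align}
By Cauchy's estimate, $|\Psi'|\le C\cN\gamma^{-4}$ on $[\gamma/4,\gamma]$.

Since $I^{1-\alpha}x=I^1v$, for $t>0$ we have
\[
\int_{-\infty}^0\frac{x(s)\,ds}{(t-s)^\alpha}=\Gamma(1-\alpha)\int_{-\infty}^tv\,ds-\int_0^t\frac{x(s)\,ds}{(t-s)^\alpha}.
\]
The left side is a primitive of $-\alpha\Psi$. The right side is within $C\delta$ of a constant in $L^1(0,\gamma)$. Averaging $\Psi$ against a smooth bump on $(t,t+h)$, with $0<h\le\gamma/2$, we get
\[
|\Psi(t)|\le C(h^{-2}\delta+h\gamma^{-4}\cN),\qquad\gamma/4\le t\le\gamma/2.
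\]
Take $h=\gamma^4\exp(-a\gamma^{-2/3})$, with $a>0$ to be chosen. If $\delta\ge h^3\gamma^{-4}\cN$, the lemma follows from \eqref{dual}. Otherwise $|\Psi|\le C\cN\exp(-a\gamma^{-2/3})$ on $[\gamma/4,\gamma/2]$.

In the latter case put $\varsigma=z^{2/3}$ and $F(\varsigma)=(C_1\cN)^{-1}(z/(1+z))^3\Psi(z)$. For a suitable $C_1$, independent of $a$ and $\gamma$, estimate \eqref{apriori} gives $|F|\le1$ in the right half-plane. Also $|F|\le\exp(-a\gamma^{-2/3})$ on $[\gamma',\gamma'']$, where $\gamma'=(\gamma/4)^{2/3}$ and $\gamma''=2^{2/3}\gamma'$. The Green potential
\[
V(\varsigma)=\frac1{\gamma'}\int_{\gamma'}^{\gamma''}\log\Big|\frac{\varsigma+\tau}{\varsigma-\tau}\Big|\,d\tau
\]
is harmonic in the half-plane off this segment and vanishes on the imaginary axis. By scaling, it is bounded by an absolute constant $C_2$. Moreover $V\ge c\gamma^{2/3}$ on $[1,2]$. The maximum principle gives $\log|F|\le-a\gamma^{-2/3}V/C_2$. Hence
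\begin{align}\label{small}
|\Psi(t)|\le C\cN e^{-ca},\qquad1\le t\le2,
\end{align}
with $c,C>0$ independent of $a$ and $\gamma$.

Consider the $\|\cdot\|_*$-closed span of the functions $s\mapsto(t-s)^{-1-\alpha}$, $t\in[1,2]$. It contains their $t$-derivatives at $t=1$, and hence all $\sigma^{1+\alpha}P(\sigma)$, where $\sigma=(1-s)^{-1}$ and $P$ is a polynomial. Since polynomials are dense in $C^1[0,1]$, it contains $\phi$. Approximate $\phi$ within $\varepsilon/4$ by a finite combination of these functions. Then \eqref{dual} and \eqref{small} give
\[
\Big|\int x\phi\,dt\Big|\le(\varepsilon/2+C_{\phi,\varepsilon}e^{-ca})\cN.
\]
It remains to choose $a$ large, depending only on $\alpha$, $\phi$ and $\varepsilon$.
\end{proof}

Put $\gamma_k=(k+1)^{-5/4}/30$ and define the compact set
\[
E=[0,1]\setminus\bigcup_{k\ge0}\bigcup_{i\ge1}\big((i-\gamma_k)2^{-k},(i+2\gamma_k)2^{-k}\big).
\]
Its measure is at least $1-3\sum_k\gamma_k\ge1/2$. For $0<\beta<\alpha$ let $\rho(t)=\dist(t,E)^\beta$.

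\begin{lemma}\label{L6}
There is a constant $C$ such that every $v\in L^\infty(0,3)$ satisfies
\[
\|v\|_{H^{-3\alpha/2}}\le C\,\cO(v),\qquad\text{where}\quad\cO(v)^2=\int_0^3\rho\,\big(|v|^2+|I^\alpha v|^2\big)\,dt.
\]
\end{lemma}

\begin{proof}
Let $x=I^\alpha v$. Define $b_k\ge0$ by $b_k^2=\sum_\Delta|\Delta|[x]_\Delta^2$, the sum being over the dyadic intervals $\Delta\subset[0,2]$ of length $2^{-k}$. Then $b_k\le\|x\|_{L^2(0,2)}$. Fix $\sigma\in(\beta/2,\alpha/2)$. Since $\sigma<1/2$, we can fix an integer $j$ with $8\cdot2^{-j/2+j\sigma}\le1/2$.

Divide $\Delta$ into $2^j$ equal cells. Given a subinterval $\Delta'$, choose a smooth function $\phi$ that increases from $0$ to $1$ inside the cell containing the left endpoint of $\Delta'$, decreases to $0$ inside the cell containing the right endpoint, and is locally constant elsewhere. Take $\phi=0$ if the two cells coincide. After rescaling $\Delta$ to $[-1,0]$, a finite family of such functions suffices, depending only on $j$. Since $\phi$ is monotone on each of the two cells,
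\[
\frac1{|\Delta|}\Big|\int_{\Delta'}x-\int x\phi\Big|\le4\cdot2^{-j}\max_P\,[x]_P\le4\cdot2^{-j/2}\Big(2^{-j}\sum_P[x]_P^2\Big)^{1/2},
\]
where $P$ runs over the cells.

Estimate $|\Delta|^{-1}\int x\phi$ by Lemma \ref{L5} with $\gamma=\gamma_k$. The rescaling multiplies $v$ by $2^{-k\alpha}\le1$. The lemma uses $x$ and $v$ on the interval of length $\gamma_k2^{-k}$ just to the right of $\Delta$. For fixed $k$ these intervals are disjoint, and $\rho\ge(\gamma_k2^{-k})^\beta$ on them. Take the supremum over $\Delta'$, and then the $\ell^2$ norm over $\Delta$ with weights $|\Delta|$. By Young's inequality the terms $\cN$ contribute at most $C_\alpha b_k$, where $C_\alpha=\sum_ii^{-1-\alpha}$. Thus
\[
b_k\le\varepsilon C_\alpha b_k+4\cdot2^{-j/2}b_{k+j}+C\exp\big(C(k+1)^{5/6}\big)\,2^{k\beta/2}\,\cO(v).
\]
Choose $\varepsilon=1/(2C_\alpha)$. Since $5/6<1$ and $\sigma>\beta/2$, the finite number $b=\sup_k2^{-k\sigma}b_k$ satisfies $b\le b/2+C\cO(v)$. Hence $b_k\le C2^{k\sigma}\cO(v)$.

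Let $P_k$ denote averaging over the dyadic intervals of length $2^{-k}$ in $[0,2]$. Then $\|P_kx\|_{L^2}\le b_k$. The fractional Poincar\'e inequality gives $\|(P_{k+1}-P_k)\varphi\|_{L^2}\le C2^{-k\alpha/2}\|\varphi\|_{H^{\alpha/2}}$. By duality,
\[
\|1_{[0,2]}x\|_{H^{-\alpha/2}}\le C\sum_k2^{-k\alpha/2}b_k\le C\cO(v).
\]
Let $\chi\in C_c^\infty(-1,2)$ equal $1$ on $[0,3/2]$. We have $e^{-t}v=(1+\partial_t)^\alpha(e^{-t}x)$, and the Fourier multiplier $(1+\partial_t)^\alpha$ is causal. Therefore
\[
\chi v=\chi e^t(1+\partial_t)^\alpha\big(e^{-t}1_{[0,2]}x\big),
\]
which gives $\|\chi v\|_{H^{-3\alpha/2}}\le C\cO(v)$. Finally $\|(1-\chi)v\|_{L^2}\le C\cO(v)$, because $\rho$ is bounded below on $[3/2,3]$.
\end{proof}

We now prove part (a) of the theorem. If $d=1$ and $B=0$, then $y=0$ and there is nothing to prove. So let $B$ be injective. The change of time $t=\lambda t'$ multiplies $A$ and $B$ by $\lambda^\alpha$ and preserves the hypotheses and the form of \eqref{LQ}. We may therefore take $T=3$ and assume that $|A|$ is as small as we wish, the condition number of $B$ being fixed. We use the set $E$ above and apply Lemma \ref{L6} componentwise.

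The state is $y=\Phi*u$, where $\Phi=\sum_{k\ge1}A^{k-1}Bk_{k\alpha}$. For $|A|\le1$, \eqref{FT} and Lemma \ref{L6} give
\[
\|y-BI^\alpha u\|_{L^2(0,3)}\le C|A||B|\,\|I^{2\alpha}u\|_{L^2(0,3)}\le C|A||B|\,\|u\|_{H^{-2\alpha}}\le C|A||B|\,\cO(u).
\]
Since $B$ is injective and $|A|$ is small, it follows that
\begin{align}\label{obs}
\cO(u)^2\le C\int_0^3\rho\,(|u|^2+|y|^2)\,dt.
\end{align}

Next we show that
\begin{align}\label{pencil}
R+\varepsilon\Pi_1+\varepsilon^2\Pi_2\ge-C\varepsilon^3\quad\text{for small }\varepsilon>0.
\end{align}
By Rellich's theorem \cite[Ch.~II, \S6]{kato}, an analytic one-parameter family of Hermitian matrices has an analytic orthonormal basis of eigenvectors. Let $\xi+\varepsilon\xi_1+\cdots$ be one of them. Its eigenvalue is $\xi^\dagger R\xi+O(\varepsilon)$. By (i), it is positive for small $\varepsilon$ unless $R\xi=0$, and in that case it equals
\[
\varepsilon\,\xi^\dagger\Pi_1\xi+\varepsilon^2\big(\xi^\dagger\Pi_2\xi+2\re(\xi_1^\dagger\Pi_1\xi)+\xi_1^\dagger R\xi_1\big)+O(\varepsilon^3).
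\]
The first coefficient is nonnegative by (ii). If it is zero, then $\xi^\dagger S^\top B\xi\in\partial\Sigma$, so $\xi^\dagger S^\top B\xi=0$. For $d>1$ this is our assumption, and for $d=1$ it holds because the number is real. The second coefficient is then nonnegative by (iii). This proves \eqref{pencil}.

Let $\vartheta\in C_c^\infty(\R)$ be real and equal to $1$ on $[-1,3]$. Put $\tilde y=(\vartheta\Phi)*u$, which agrees with $y$ on $[0,3]$. Apply \eqref{FT} to the terms of $\Phi$ with $k\alpha\le4$; the sum of the other terms is of class $C^3$. This gives
\[
\widehat{\vartheta\Phi}(\omega)=(i\omega)^{-\alpha}B+(i\omega)^{-2\alpha}AB+O(|\omega|^{-3\alpha}).
\]
By Plancherel's theorem, $\int_\R(u^\top Ru+2\tilde y^\top Su+\tilde y^\top W\tilde y)\,dt$ is thus a quadratic form with a bounded symbol. As $\omega\to+\infty$ the symbol equals $R+\omega^{-\alpha}\Pi_1+\omega^{-2\alpha}\Pi_2+O(\omega^{-3\alpha})$, and at $-\omega$ it takes the conjugate value. By \eqref{pencil}, the form is at least $-C\|u\|^2_{H^{-3\alpha/2}}$.

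For the part of this integral over $t>3$, split $u=\chi u+(1-\chi)u$ with $\chi$ as in the proof of Lemma \ref{L6}. Since $\vartheta\Phi$ is integrable, compactly supported and smooth on $(0,\infty)$, we get $\|\tilde y\|_{L^2(3,\infty)}\le C\cO(u)$. Therefore
\[
\int_0^3(u^\top Ru+2y^\top Su+y^\top Wy)\,dt\ge-C\,\cO(u)^2.
\]
By \eqref{obs}, $J(u)\ge0=J(0)$ for all $u$ once $\Lambda$ is large. Along the zero pair $\psi=0$ and $H=-g$, so the second-order data on $E$ are the prescribed ones. This proves (a).

For (b), keep $T$, $E$ and $\Lambda$ from (a). Fix a unit vector $e\in\R^d$ and a function $\vartheta_1\in C^\infty(\R^d)$ equal to $0$ near $0$ and to $1$ near $e$. With $\tilde u=u-\vartheta_1(u)e$, set $\eta=0$, $h^i=0$, $f=Ay+B\tilde u$ and
\[
g=\tfrac12\big[\tilde u^\top R\tilde u+2y^\top S\tilde u+y^\top Wy+\Lambda T^\beta\vartheta_1(u)(|\tilde u|^2+|y|^2)\big].
\]
Let $u^*=0$ on $E$ and $u^*=e$ elsewhere. If $u=u^*+v$ with $\|v\|_{L^\infty}$ small, then $\tilde u=v$, and the cost of $u$ is at least the cost \eqref{LQ} of $v$. So $u^*$, whose cost is zero, is optimal. Again $\psi=0$, and the data on $E$ are the prescribed ones. \qed

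\medskip
The first example shows that \eqref{s3} has no counterpart of the same form for ordinary differential equations. The second shows that the range of $\beta$ in Theorem \ref{T2} is sharp. In both, $U=\R$.

\begin{example}
For $a\in L^\infty(0,1)$, consider
\[
y_1=I^\alpha u,\qquad y_2=I^\alpha(au),\qquad J(u)=y_1(1)^2+\int_0^1\big[u\,(y_2-ay_1)-y_1^2\big]dt.
\]
The control $u=0$ is singular, with $\psi=0$, $A=0$, $R=0$, $B=(1,a)^\top$ and $S=(-a,1)^\top$. Thus $S^\top B=0$, and \eqref{s1} and \eqref{s2} give no information. Since $B^\top WB=-2$, condition \eqref{s3} fails. Hence $u=0$ is not optimal for any $\alpha\in(0,1)$ and any $a$. In contrast, for $\alpha=1$ and $a(t)=2t$, integration by parts gives $J(u)=\int_0^1(y_1(t)-y_1(1))^2dt$, and $u=0$ is optimal.
\end{example}

\begin{example}
For a continuous function $\rho\ge0$, consider
\[
y_1=I^\alpha u,\qquad y_2=I^\alpha y_1,\qquad J(u)=\int_0^T\big[\rho(t)(u^2+|y|^2)-y_1y_2\big]dt.
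\]
On the set $\{\rho=0\}$, the three expressions in \eqref{s1}--\eqref{s3} vanish along $u=0$. The frequency function of the frozen problem there is $-2\cos(\pi\alpha/2)|\omega|^{-3\alpha}$, which is negative at every frequency. Nevertheless, by Theorem \ref{T2}(a), for each $\beta\in(0,\alpha)$ there are $T$ and $\rho\in C^\beta$ such that $\{\rho=0\}$ has positive measure and $u=0$ is a global minimizer.

This cannot happen if $\rho\in C^\alpha$. At a density point $t_0$ of $\{\rho=0\}$ we then have $\rho(t)=o(|t-t_0|^\alpha)$. Let $\phi=\chi_0''$. On $\{\rho=0\}\cap[t_0,t_0+r]$, let $u_r$ have as profile $\phi$ minus an affine function, chosen so that $\int u_r\,dt=\int tu_r\,dt=0$; elsewhere let $u_r=0$. The affine function tends to $0$ with $r$. For $k=1,2$, the profile of $r^{-k\alpha}y_k$ converges to $I^{k\alpha}\phi$ and is bounded by $C(1+\tau)^{k\alpha-3}$. By dominated convergence,
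\[
r^{-1-3\alpha}J(u_r)\to-\int_0^\infty I^\alpha\phi\,I^{2\alpha}\phi\,d\tau=-\frac{\cos(\pi\alpha/2)}{2\pi}\int_\R|\omega|^{-3\alpha}|\hat\phi|^2d\omega<0.
\]
Since $J$ is quadratic, $u=0$ is not optimal.
\end{example}

\end{document}
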